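# A SHORT CONVERGENCE PROOF FOR AN INERTIAL MODIFIED ALGORITHM FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hieu and Quy proved the strong convergence of an inertial modified subgradient extragradient algorithm for variational inequalities with Lipschitz continuous, strongly pseudomonotone operators in Hilbert spaces. Their stepsizes tend to zero and have infinite sum, and their nonnegative inertial parameters are monotone and bounded by a constant below $1/5$. We derive this theorem from a single contraction inequality for a sum of two squares. Under the same assumptions on the operator and the stepsizes, the proof allows arbitrary inertial parameters in $[0,\theta]$ with $\theta<1/3$, and it gives an error estimate.

**Mathematics Subject Classification.** 47J20, 47J25, 65K15.

**Keywords.** Variational inequality, strongly pseudomonotone operator, Popov's method, inertial effect, strong convergence.

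## 1. Introduction

The variational inequality problem (VIP) is a common model for constrained optimization and equilibrium problems, and projection methods are among the basic tools for solving it. An iteration of Korpelevich's extragradient method [13] costs two operator values and two projections onto the feasible set. Popov [16] saved one operator value, and Censor, Gibali and Reich [4] replaced one projection by a projection onto a half-space. Malitsky and Semenov [14] combined the two savings.

When the operator is Lipschitz continuous and strongly pseudomonotone, one can use stepsizes that tend to zero and have infinite sum, so that no constant of the operator has to be known [9, 11]. In this setting, Hieu and Quy [8] added an inertial term $\theta_n(x_n-x_{n-1})$ to Algorithm 2 of [9]. Their main result ([8], Thm. 3.8) is that the iterates converge strongly to the solution $p$ when $\{\theta_n\}$ is monotone and $0\le\theta_n\le\theta<1/5$.

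The proof in [8], which is the only one of this theorem known to us, follows the scheme of Alvarez and Attouch [1]. Its energy contains the difference $\|x_n-p\|^2-\theta_n\|x_{n-1}-p\|^2$. Over three lemmas, one shows that the energy decreases, that it dominates a multiple of $\|x_n-p\|^2$, that two series converge and that several residuals vanish. A lower limit is then upgraded to a limit. The same scheme underlies Hieu's analysis of an inertial proximal-like method with nondecreasing $\theta_n\le\theta<1/3$ ([7], Thm. 4.1), and later work such as [10].

The purpose of this paper is to replace these steps by one inequality,
$$V_{n+1}\le\Big(1-\frac{\gamma\lambda_n}{2}\Big)V_n\quad\text{for all large }n,$$
where $V_n$ is a sum of two squares, $\lambda_n$ is the stepsize and $\gamma$ is the modulus of strong pseudomonotonicity. We keep the other assumptions of [8], but require of the inertial parameters only that $0\le\theta_n\le\theta<1/3$. No result of [8] is used.

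The ingredients have known sources. We absorb the inertial term into an auxiliary point, as in the analysis of accelerated and heavy-ball methods [3, 5], with the weights that Attouch and Cabot [2] used for general inertial parameters. We compare the two projections of an iteration by nonexpansiveness, a standard device for extragradient methods (see, *e.g.*, [15]). We control the Lipschitz error by strong pseudomonotonicity, as in [7, 11]. Our contribution is the choice of $V_n$, which makes these ingredients yield a contraction directly.

Section 2 collects the facts that we need. Section 3 recalls the algorithm and proves its convergence, and Section 4 concludes the paper.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We consider the problem
$$\text{find }p\in C\text{ such that }\langle Ap,y-p\rangle\ge0\quad\forall y\in C.\tag{VIP}$$
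Given $L,\gamma>0$, the operator $A$ is *$L$-Lipschitz continuous* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$. It is *$\gamma$-strongly pseudomonotone* if, for all $x,y\in C$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge\gamma\|y-x\|^2.$$
If $A$ has both properties, then (VIP) has exactly one solution $p$ (see [12]; this fact is also part of the setting of [8]). Taking $x=p$ above gives
$$\langle Ay,y-p\rangle\ge\gamma\|y-p\|^2\quad\forall y\in C.\tag{2.1}$$

We use two standard properties of the metric projection, see [6].

**Lemma 2.1.** *Let $K\subset H$ be nonempty, closed and convex, and let $u,v\in H$.*

(i) *$z=P_K(u)$ if and only if $z\in K$ and $\langle u-z,y-z\rangle\le0$ for all $y\in K$.*

(ii) *$\|P_K(u)-P_K(v)\|\le\|u-v\|$.*

## 3. Convergence of the inertial modified algorithm

In this section, $A$ is $L$-Lipschitz continuous and $\gamma$-strongly pseudomonotone, and $p$ is the solution of (VIP). The stepsizes $\lambda_n>0$ and the inertial parameters $\theta_n$ satisfy
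$$\text{(C1)}:\ \lim_{n\to\infty}\lambda_n=0,\qquad\text{(C2)}:\ \sum_{n=1}^\infty\lambda_n=+\infty,\qquad\text{(C3)}:\ 0\le\theta_n\le\theta<\frac13.$$

**Algorithm 3.1** ([8], Algorithm 3.1).

**Initialization:** Take $x_{-1},x_0\in H$ and $y_0\in C$. Put $w_0=x_0+\theta_0(x_0-x_{-1})$ and $x_1=P_C(w_0-\lambda_0Ay_0)$.

**Iterative steps:** For $n\ge1$, compute
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAy_{n-1}),\qquad x_{n+1}=P_{T^n}(w_n-\lambda_nAy_n),$$
where $T^n=\{x\in H:\langle w_n-\lambda_nAy_{n-1}-y_n,\,x-y_n\rangle\le0\}$.

**Remark 3.2.** In [8], the sequence $\{\theta_n\}$ is called decreasing, while the proof uses $\theta_n\le\theta_{n+1}$. Condition (C3) covers both readings. We omit the stopping test $y_{n+1}=w_{n+1}=y_n$ of [8] and let the iteration run indefinitely. If that test is met, then $y_n=p$ by Lemma 2.1(i).

**Remark 3.3.** The set $T^n$ is closed and convex and contains $y_n$. By its definition and Lemma 2.1(i), $y_n=P_{T^n}(w_n-\lambda_nAy_{n-1})$. Thus $x_{n+1}$ and $y_n$ are projections onto the same set, and Lemma 2.1(ii) gives
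$$\|x_{n+1}-y_n\|\le\lambda_n\|Ay_n-Ay_{n-1}\|\quad\forall n\ge1.\tag{3.1}$$
The half-space plays no further role.

We now absorb the inertial term. For $n\ge1$, put
$$\tau_n=\theta_n+\theta_n\theta_{n+1}+\theta_n\theta_{n+1}\theta_{n+2}+\cdots,\qquad z_n=x_n+\tau_n(x_n-x_{n-1}).$$
By (C3), $\theta_n\le\tau_n\le\tau:=\theta/(1-\theta)<1/2$. Since $\tau_n=(1+\tau_{n+1})\theta_n$, we have
$$z_{n+1}-z_n=(1+\tau_{n+1})(x_{n+1}-x_n)-\tau_n(x_n-x_{n-1})=(1+\tau_{n+1})(x_{n+1}-w_n).\tag{3.2}$$
Finally, define
$$r_n=\|z_n-x_n\|+\|x_n-y_{n-1}\|,\qquad V_n=\|z_n-p\|^2+r_n^2.$$

**Lemma 3.4.** *There is $n_0\ge1$ such that $V_{n+1}\le\big(1-\frac{\gamma\lambda_n}{2}\big)V_n$ for all $n\ge n_0$.*

*Proof.* Fix $n\ge1$ and write $a=\|y_n-p\|$, $d=\|y_n-z_n\|$ and $s=d+r_n$. The number $s$ is the length of the polygonal path through $y_n,z_n,x_n,y_{n-1}$, so it bounds both $\|y_n-x_n\|$ and $\|y_n-y_{n-1}\|$. By (3.1),
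$$\|x_{n+1}-y_n\|\le\lambda_n\|Ay_n-Ay_{n-1}\|\le\lambda_nLs.\tag{3.3}$$
Hence $\|x_{n+1}-x_n\|\le s+\lambda_nLs$, and
$$\|z_{n+1}-y_n\|\le r_{n+1}=\tau_{n+1}\|x_{n+1}-x_n\|+\|x_{n+1}-y_n\|\le(\tau+2\lambda_nL)s.\tag{3.4}$$

Next, take the inner product of $y_n-p$ with
$$x_{n+1}-w_n=(y_n-w_n+\lambda_nAy_{n-1})-\lambda_nAy_n+\lambda_n(Ay_n-Ay_{n-1})+(x_{n+1}-y_n).$$
The first term contributes at most $0$, by the definition of $y_n$ and Lemma 2.1(i). The second contributes at most $-\gamma\lambda_na^2$, by (2.1). Each of the last two contributes at most $\lambda_nLsa$, by (3.3). Since $4Lsa\le\gamma a^2+4L^2s^2/\gamma$ and $1\le1+\tau_{n+1}\le3/2$, relation (3.2) gives
$$2\langle z_{n+1}-z_n,y_n-p\rangle\le(1+\tau_{n+1})\lambda_n(4Lsa-2\gamma a^2)\le\frac{6\lambda_nL^2}{\gamma}s^2-\gamma\lambda_na^2.\tag{3.5}$$

Expand $\|z_{n+1}-p\|^2$ and $\|z_n-p\|^2$ around $y_n$. Using (3.4), (3.5) and $s^2\le2(d^2+r_n^2)$, we obtain
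$$\begin{aligned}V_{n+1}-V_n&=\|z_{n+1}-y_n\|^2+r_{n+1}^2-(d^2+r_n^2)+2\langle z_{n+1}-z_n,y_n-p\rangle\\&\le-\Big[1-4(\tau+2\lambda_nL)^2-\frac{12\lambda_nL^2}{\gamma}\Big](d^2+r_n^2)-\gamma\lambda_na^2.\end{aligned}\tag{3.6}$$
By (C1), the bracket tends to $1-4\tau^2>0$, so it is at least $\gamma\lambda_n$ from some index $n_0$ on. As $V_n\le(a+d)^2+r_n^2\le2(a^2+d^2+r_n^2)$, we conclude that
$$V_{n+1}-V_n\le-\gamma\lambda_n(a^2+d^2+r_n^2)\le-\frac{\gamma\lambda_n}{2}V_n\quad\forall n\ge n_0.\qquad\square$$

The main result, which contains Theorem 3.8 of [8], follows at once.

**Theorem 3.5.** *Let $A:C\to H$ be $L$-Lipschitz continuous and $\gamma$-strongly pseudomonotone, and assume* (C1)–(C3). *Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{w_n\}$ of Algorithm 3.1 converge strongly to the solution $p$ of* (VIP). *Moreover, with $n_0$ as in Lemma 3.4,*
$$\max\big\{\|x_n-p\|^2,\|y_{n-1}-p\|^2,\|w_n-p\|^2\big\}\le2V_{n_0}\exp\Big(-\frac\gamma2\sum_{k=n_0}^{n-1}\lambda_k\Big)\quad\forall n\ge n_0.\tag{3.7}$$

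*Proof.* The points $x_n$ and $y_{n-1}$ lie within distance $r_n$ of $z_n$. So does $w_n$, which belongs to the segment $[x_n,z_n]$ because $0\le\theta_n\le\tau_n$. The left-hand side of (3.7) is therefore at most $(\|z_n-p\|+r_n)^2\le2V_n$. Now Lemma 3.4 and the inequality $1-t\le e^{-t}$ give (3.7), whose right-hand side tends to zero by (C2). $\square$

**Remark 3.6.** Condition (C1) served only to make the bracket in (3.6) at least $\gamma\lambda_n$. This holds whenever $\lambda_n$ is below a positive threshold depending only on $\theta$, $\gamma$ and $L$. Hence, under (C3), estimate (3.7) also holds with $n_0=1$ for a constant stepsize below that threshold, and the convergence is then $R$-linear.

Hieu and Quy also state a convergence theorem for the following variant ([8], Thm. 3.11), leaving its proof to the reader.

**Algorithm 3.7** ([8], Algorithm 3.10). Proceed as in Algorithm 3.1, but with $x_{n+1}=P_C(w_n-\lambda_nAy_n)$.

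**Theorem 3.8.** *Under the assumptions of Theorem 3.5, the sequences of Algorithm 3.7 converge strongly to $p$ and satisfy* (3.7).

*Proof.* The formula for $x_{n+1}$ entered the proofs of Lemma 3.4 and Theorem 3.5 only through (3.1). For Algorithm 3.7, inequality (3.1) is Lemma 2.1(ii) with $K=C$. $\square$

## 4. Conclusions

For Lipschitz continuous, strongly pseudomonotone operators, and stepsizes that tend to zero and have infinite sum, both convergence theorems of Hieu and Quy follow from one contraction inequality. The contracted quantity is a sum of two squares and controls all three sequences. No separate argument for boundedness, summability or lower limits is therefore needed. The same proof removes the monotonicity assumption on the inertial parameters, relaxes their bound from $\theta<1/5$ to $\theta<1/3$, and gives the error estimate (3.7).
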